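# COMPONENTS OF LEVEL SETS OF HERMITIAN FORMS AND LOCAL MINIMA IN COMPLEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many components a common level set of $m$ Hermitian forms can have. For $m\le 2$ such a set is known to be connected. It is shown that for $m=3$ there are at most two components, whatever the dimension. For each fixed $m\ge4$, the largest number of components in $\mathbf C^n$ has exact order $n^{m-1}$. In a complex quadratic problem with two constraints, every bounded sublevel set has at most two components. Nevertheless, such a problem can have arbitrarily many local minima. For two equality constraints in $\mathbf C^n$ and simultaneously diagonal Hermitian parts, the largest number of nondegenerate local minimizers is exactly $n+1$.

Bibliography: 10 titles.

## Introduction

Our starting point is a step in a proof of Fradkov and Jakubovič [1]. Let $F_1,\dots,F_m$ be Hermitian forms on a complex linear space $X$, let $\alpha_1,\dots,\alpha_m$ be real numbers, and put

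$$M=\{x\in X:\ F_1(x)=\alpha_1,\ \dots,\ F_m(x)=\alpha_m\}.\tag{0.1}$$

In [1], $M$ is shown to be arcwise connected for $m=2$ and $X=\mathbf C^2$. Restricting to the span of two points extends this to any $X$. From this connectedness, [1] derives the convexity of the joint range of three Hermitian forms, the losslessness of the S-procedure for two regular constraints, and the corresponding duality relations.

What remains of the connectedness when forms are added? Let $N(m,n)$ be the largest number of components of a set (0.1) in $\mathbf C^n$. (Components are arc components, and arcs are taken in finite-dimensional subspaces.) Thus $N(1,n)=N(2,n)=1$. We prove in Theorems 1.1 and 2.1 that

$$N(3,n)=2\quad(n\ge2),\qquad c_mn^{m-1}\le N(m,n)\le C_mn^{m-1}\quad(m\ge4),\tag{0.2}$$

with positive constants depending only on $m$.

Conditions under which level sets are connected were studied in [2] and [3]. The closest counting results concern real quadrics. Degtyarev, Itenberg and Kharlamov [4], answering a question of Pasechnik and Shapiro, showed that three quadrics in $\mathbf{RP}^n$ can meet in at least $n^2/4+O(n)$ components. Lerario [5] proved that the total $\mathbf Z_2$-Betti number of any intersection of $m$ quadrics in $\mathbf{RP}^n$ is $O(n^{m-1})$ for fixed $m$, and that this order is attained for the total Betti number. His theorem gives the upper bound in (0.2). Examples of real quadrics, however, give no lower bound for Hermitian forms. By (0.2), the growth found in [4] disappears entirely for three Hermitian forms, while from four forms on the number of components alone reaches Lerario's order.

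In §3 we turn to the extremal problems of [1]. Martínez [6] showed that a real quadratic function on a ball has at most one local nonglobal minimizer. For one general quadratic constraint, under regularity and definiteness assumptions, there are at most two in the real case [7] and none in the complex case [8]. We show that with two complex constraints no bound independent of the dimension exists (Theorem 3.2), although duality holds and bounded sublevel sets have at most two components (Theorem 3.1). We find the exact number of nondegenerate minimizers when the Hermitian parts are simultaneously diagonal. Its order of growth without that assumption is left open.

## §1. Level sets of Hermitian forms (three forms)

In [1], two points are joined inside their span. We take three points and join some two of them inside the span of all three. This rests on the following lemma.

**LEMMA 1.1.** *Let $\Psi:\mathbf C^3\to\mathbf R^3$ be real-linear, and let*

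$$Z=\{\lambda\in\mathbf C^3:\ |\lambda|=1,\ \ \Psi(\lambda_2\bar\lambda_3,\ \lambda_3\bar\lambda_1,\ \lambda_1\bar\lambda_2)=0\}.$$

*Then two of the basis vectors $e_1,e_2,e_3$ are joined by an arc in $Z$.*

**PROOF.** The set $Z$ is invariant under multiplication by $e^{i\theta}$, so it suffices to join multiples of two basis vectors. Choose a real three-dimensional subspace $L\subset\ker\Psi$.

Suppose first that $L$ contains a nonzero vector with two zero coordinates, say $(0,0,w_3)$ with $|w_3|=1$. Then $(w_3\cos t,\sin t,0)$, $0\le t\le\pi/2$, is a suitable arc.

Now suppose that $L$ contains no such vector. Put $P(w)=w_1w_2w_3$, and let $\Gamma$ be the subset of the real projective plane $\mathbf P(L)$ given by $\operatorname{Im}P(w)=0$. The vector

$$\lambda(w)=(\bar w_2w_3,\ w_1w_3,\ \bar w_1\bar w_2)$$

is nonzero for all nonzero $w\in L$. If $P(w)$ is real, then

$$(\lambda_2\bar\lambda_3,\ \lambda_3\bar\lambda_1,\ \lambda_1\bar\lambda_2)=(Pw_1,\ \bar Pw_2,\ \bar Pw_3)=P(w)\,w\in L.$$

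Since $\lambda(tw)=t^2\lambda(w)$ for real $t$, the formula $\lambda(w)/|\lambda(w)|$ defines a continuous map $\Gamma\to Z$.

For each $a=1,2,3$, the condition $w_a=0$ consists of two real linear equations, so it has a nonzero solution in $L$. This solution defines a point of $\Gamma$ whose image is a multiple of $e_a$. It therefore suffices to show that $\Gamma$ has at most two components.

The set $\Gamma$ is the zero set of a real cubic form, and there are four cases.

- If the form vanishes identically, $\Gamma$ is the whole plane.
- If it is nonsingular, the bound is Harnack's theorem.
- If it is reducible over $\mathbf C$, then $\Gamma$ is the union of a real line and a real conic, and the latter is connected or empty.
- If it is irreducible and singular, projection from the singular point shows that $\Gamma$ is the union of that point and a continuous image of $\mathbf{RP}^1$. ∎

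**THEOREM 1.1.** *Let $F_1,F_2,F_3$ be Hermitian forms on a complex linear space $X$, and let $\varphi=(F_1,F_2,F_3)$. For every convex set $C\subset\mathbf R^3$, the set $\varphi^{-1}(C)$ has at most two components.*

**PROOF.** Let $x_1,x_2,x_3\in\varphi^{-1}(C)$. Expanding the forms gives

$$\varphi\Big(\sum_a\lambda_ax_a\Big)=\sum_a|\lambda_a|^2\varphi(x_a)+\Psi(\lambda_2\bar\lambda_3,\lambda_3\bar\lambda_1,\lambda_1\bar\lambda_2)\tag{1.1}$$

with a real-linear $\Psi$. For $\lambda\in Z$, the right-hand side is a convex combination of points of $C$. By Lemma 1.1, two of the three points are joined by an arc in $\varphi^{-1}(C)$. ∎

**REMARK.** Two components do occur. On the set $|\xi|^2=|\eta|^2=1$, $\operatorname{Re}\xi\bar\eta=0$, the function $\operatorname{Im}\xi\bar\eta$ takes exactly the values $1$ and $-1$. Hence $N(3,n)=2$ for $n\ge2$.

## §2. Level sets of Hermitian forms (four or more forms)

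The lower bound in (0.2) has two sources. A set of $2s+2$ Hermitian equations can imitate multiplication by $s$ complex variables, which yields on the order of $k^{2s}$ separated regions in dimension $O(k)$. The next lemma then cuts each region into about $k$ parts.

For an integer $k\ge2$, a number $K\ge2$, a vector $\eta\in\mathbf C^k$ and a real $p$, put

$$U(\eta)=\sum_{j=1}^kK^{2j}|\eta_j|^2,\qquad V(\eta,p)=\sum_{j=1}^kK^{-2j}|\eta_j-p|^2.$$

**LEMMA 2.1.** *Let $a>0$.*

(a) *If $p=K^{-j}$ with $1\le j\le k$, no $\eta$ satisfies both $U(\eta)\le a^2/5$ and $V(\eta,ap)\le a^2p^4/5$.*

(b) *If $p=K^{-j-1/2}$ with $1\le j<k$, some $\eta$ satisfies $U(\eta)\le2a^2/K$ and $V(\eta,ap)\le2a^2p^4/K$.*

**PROOF.** In (a), the $j$th terms would give $|\eta_j|\le ap/\sqrt5$ and $|\eta_j-ap|\le ap/\sqrt5$, which contradicts the triangle inequality. In (b), take the first $j$ coordinates of $\eta$ equal to $ap$ and the others zero, and sum the geometric progressions. ∎

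**THEOREM 2.1.** *For each $m\ge4$ there are constants $c_m,C_m>0$ such that $c_mn^{m-1}\le N(m,n)\le C_mn^{m-1}$ for all $n\ge1$.*

**PROOF.** If all $\alpha_j$ vanish, $M$ is a cone and is connected. Other sets (0.1) can be written, after a linear change of the forms, as $F_1=\dots=F_{m-1}=0$, $F_m=-1$. Such a set has as many components as

$$M'=\{x:\ F_1(x)=\dots=F_{m-1}(x)=0,\ F_m(x)<0\}\cong M\times(0,\infty).\tag{2.1}$$

*The upper bound.* Choose a unit vector in each of the finitely many components of $M'$. Choose $\varepsilon>0$ so that $F_m\le-\varepsilon$ at all these vectors. In the unit sphere of $\mathbf C^n\times\mathbf R$, consider the set

$$F_1(x)=\dots=F_{m-1}(x)=0,\qquad F_m(x)+\varepsilon|x|^2+t^2=0.$$

Its projection $(x,t)\mapsto x$ lies in $M'$ and meets every component. The set is a double cover of an intersection of $m$ quadrics in $\mathbf{RP}^{2n}$. By the theorem of [5] quoted in the Introduction, it has $O(n^{m-1})$ components.

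*The lower bound.* Write $m=2s+r+1$ with $s\ge1$ and $r\in\{1,2\}$. For every $k\ge2$ we construct a set (2.1) with at least $(k-1)^{m-1}$ components, in a space of dimension $O(k)$. Here and below the implied constants depend only on $m$. This suffices, because $N(m,n)$ is positive and nondecreasing in $n$.

**1. Chambers.** For $z\in\mathbf C^s$, put

$$f_{2\nu-1}=z_\nu^k,\qquad f_{2\nu}=i(z_\nu-1)^k,\qquad h(z)=(\operatorname{Im}f_1,\dots,\operatorname{Im}f_{2s}).$$

This choice follows Wilmshurst's example of a harmonic polynomial with many zeros [9].

In the $z_\nu$-plane, $\operatorname{Im}f_{2\nu-1}$ vanishes on the lines through $0$ at angles $\pi a/k$. The function $\operatorname{Im}f_{2\nu}$ vanishes on the lines through $1$ at angles $\pi(b+\frac12)/k$. For $1\le a<k$ and $0\le b<k$, these lines cross transversally at $k(k-1)$ distinct points other than $0$ and $1$. Thus $h$ has at least $(k(k-1))^s$ regular zeros. They have disjoint open neighborhoods $W$, each mapped diffeomorphically by $h$ onto one and the same open ball about $0$.

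Put $p_1=|h|^2$ if $r=1$. Put $p_1=h_1^2$ and $p_2=|h|^2-h_1^2$ if $r=2$. Take $K>20$ so large that the ball contains the closed ball $|h|^2\le2/K$. A *chamber* is a set

$$E=\{z\in W:\ K^{-j_l-1}<p_l(z)<K^{-j_l},\ l=1,\dots,r\},\qquad 1\le j_l<k.$$

The chambers are disjoint open sets, each with compact closure in its $W$. There are at least $(k-1)^{2s+r}=(k-1)^{m-1}$ of them.

**2. Inequalities that separate the chambers.** Consider the system

$$U(\eta)\le\tfrac15,\qquad R_l\le0\quad(l=1,\dots,r)\tag{2.2}$$

in the unknowns $\eta,\eta'\in\mathbf C^k$, where

$$R_1=V(\eta,p_1)+U(\eta')-\tfrac15p_1^4,\qquad R_2=V(\eta',p_1^2p_2)-\tfrac15p_1^4p_2^4 .$$

For $r=1$, the vector $\eta'$ and all expressions containing it are omitted.

If $z\in\partial E$, then $p_1>0$ and some $p_l$ equals $K^{-j}$ with $1\le j\le k$. Apply Lemma 2.1(a), with $a=1$ if $l=1$ and with $a=p_1^2$ if $l=2$. It shows that *(2.2) has no solution for $z\in\partial E$*.

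On the other hand, $E$ contains a point at which $p_l=K^{-j_l-1/2}$ for all $l$. Since $4/K<1/5$, Lemma 2.1(b) gives a solution of (2.2) there with all inequalities strict. We mark one such triple $(z,\eta,\eta')$ for each chamber.

**3. A space of dimension $O(k)$.** Put $\theta=\sum K^{-2j}\eta_j$ and $\theta'=\sum K^{-2j}\eta'_j$. Then

$$V(\eta,p)=\sum K^{-2j}|\eta_j|^2-2p\operatorname{Re}\theta+p^2\sum K^{-2j}.$$

Each $p_l$ is a quadratic polynomial in $f$ and $\bar f$. Hence each $R_l$ is a Hermitian form in the holomorphic polynomials

$$\eta_j,\quad \eta'_j,\quad f^\beta,\quad \theta f^\beta,\quad \theta'f^\beta\qquad(|\beta|\le16),$$

where $\beta$ is a multi-index. Each $f^\beta$ is a constant times a product of at most $16k$ factors $z_\nu$ or $z_\nu-1$.

Drop these constants and include all partial products. We obtain a list of $O(k)$ polynomials beginning with $1,\eta,\eta'$. Every later member is either a linear combination of earlier members or an earlier member multiplied by some $z_\nu-c$.

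Let $y=(\xi,\eta,\eta',\omega,\rho)$ be a vector with one coordinate for each member of the list, and one extra coordinate $\rho$. Here $\xi$ corresponds to $1$, and $\omega$ to the later members. Let $Q_l(y)$ be Hermitian forms, independent of $\rho$, that become $R_l$ when the polynomials are substituted.

Define $X$ as the space of tuples $x=(y,y^1,\dots,y^s,\sigma)$, where the $y^\nu$ have the same size as $y$, and $\sigma\in\mathbf C$ is present only for $r=2$. The tuples are subject to the following linear equations.

- If a member of the list is defined as a linear combination of earlier members, the coordinates of $y$ satisfy the same relation.
- If the $a$th member is $z_\nu-c$ times the $b$th, then $y_a=y_b^\nu-cy_b$.

Then $\dim X=O(k)$. A tuple with $\xi=1$ and $y^\nu=z_\nu y$ for all $\nu$ belongs to $X$ exactly when $\omega$ consists of the values of the listed polynomials at $(z,\eta,\eta')$. In that case $Q_l(y)=R_l$.

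**4. The forms.** Put

$$H(y)=U(\eta)+\kappa(|\eta'|^2+|\omega|^2)+|\rho|^2-\tfrac15|\xi|^2 .$$

Choose $\kappa>0$ so small that $U(\eta)+\kappa(|\eta'|^2+|\omega|^2)\le1/5$ at all marked triples. The form $H$ is positive definite on the hyperplane $\xi=0$. Write $H(\cdot,\cdot)$ for its polarization. For $\varepsilon>0$, define $M'\subset X$ by

$$\begin{gathered}H(y)=0,\qquad H(y^\nu,y)=0\quad(\nu=1,\dots,s),\\ Q_2(y)+|\sigma|^2=0\quad(\text{if }r=2),\qquad \sum_\nu H(y^\nu)+\varepsilon Q_1(y)<0.\end{gathered}\tag{2.3}$$

The real and imaginary parts of $H(y^\nu,y)$ are Hermitian forms on $X$. So this is a set (2.1) with $1+2s+(r-1)+1=m$ forms.

For $x\in M'$ with $\xi\ne0$, put $z_\nu(x)=\xi^\nu/\xi$, where $\xi^\nu$ is the first coordinate of $y^\nu$. The sets

$$M'_E=\{x\in M':\ \xi\ne0,\ z(x)\in E\}$$

are disjoint and open in $M'$. They are also nonempty: take the marked triple, put $\xi=1$ and $y^\nu=z_\nu y$, and choose $\rho$ and $\sigma$ to satisfy (2.3). It remains to show that they are closed in $M'$ for small $\varepsilon$.

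Let $x\in M'$ be normalized by $\xi=1$. The equation $H(y)=0$ confines $y$ to a fixed compact set, so $\sigma$ is bounded as well. Write $y^\nu=z_\nu y+w^\nu$, so that the first coordinate of $w^\nu$ is zero. The first line of (2.3) gives $H(y^\nu)=H(w^\nu)\ge0$. The last condition in (2.3) now yields

$$Q_1(y)<0,\qquad |w^\nu|\le \mathrm{const}\cdot\sqrt\varepsilon,\tag{2.4}$$

with a constant independent of $x$ and $\varepsilon$. In particular, $|x|/|\xi|$ is bounded on $M'_E$. Since $0\notin M'$, every limit point of $M'_E$ in $M'$ has $\xi\neq0$ and $z\in\bar E$.

Suppose that points of $M'$ with $z\in\partial E$ exist for a sequence $\varepsilon\to0$. Normalize them by $\xi=1$ and pass to a convergent subsequence. By (2.4), the limit is a tuple of $X$ with

$$y^\nu=z_\nu y,\qquad z\in\partial E,\qquad H(y)=0,\qquad Q_l(y)\le0.$$

By step 3 it gives a solution of (2.2), contrary to step 2. There are finitely many chambers, so for sufficiently small $\varepsilon$ all the sets $M'_E$ are closed. ∎

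## §3. Sublevel sets and local minima in extremal problems (two constraints)

As in [1], a *quadratic functional* on $\mathbf C^n$ is the sum of a Hermitian form (its *Hermitian part*), the real part of a linear functional, and a real constant. Let $F,G_1,G_2$ be such functionals. We minimize $F$ under two constraints, each of the form $G_j\ge0$ or $G_j=0$. Let $\Omega_c$ denote the set of feasible points with $F\le c$.

**THEOREM 3.1.** *If $\Omega_c$ is bounded, it has at most two components.*

**PROOF.** As in [1, §2], extend $(c-F,G_1,G_2)$ to a triple $\varphi(x,\xi)$ of Hermitian forms on $\mathbf C^{n+1}$. Then $\Omega_c=\{x:\varphi(x,1)\in C\}$, where $C$ is a face of the nonnegative octant.

Take three distinct points $x_a\in\Omega_c$. Lemma 1.1 and (1.1) give an arc

$$(x(t),\xi(t))=\sum_a\lambda_a(t)(x_a,1)$$

in $\varphi^{-1}(C)$ joining two of the vectors $(x_a,1)$. If $\xi(t)$ never vanishes, then $x(t)/\xi(t)$ joins two of the points in $\Omega_c$.

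Otherwise, consider the first zero of $\xi(t)$. Since $\Omega_c$ is bounded, $x(t)$ also vanishes there. Any two of the vectors $(x_a,1)$ are linearly independent, so all $\lambda_a(t)$ are nonzero. By (1.1), $\sum|\lambda_a|^2\varphi(x_a,1)=0$, and hence $\varphi(x_a,1)=0$ for each $a$.

Thus $c-F$, $G_1$ and $G_2$ vanish at three points of one complex line. On that line each has the form $a|z|^2+\operatorname{Re}(bz)+d$. So all three vanish on the circle or real line through these points, which therefore lies in $\Omega_c$ and joins them. ∎

**REMARK.** A strict local minimizer with value $c$ is an isolated point of $\Omega_c$. If $\Omega_c$ is bounded, all the rest of it must then be connected. One might expect this to leave room for only boundedly many local minimizers. The next theorem shows otherwise.

Consider the constraints $G_1=G_2=0$. Put $S(x,\tau)=F-\tau_1G_1-\tau_2G_2$, and let $A_\tau$ be its Hermitian part. A local minimizer is *nondegenerate* if

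- the differentials of $G_1$ and $G_2$ at this point are linearly independent over $\mathbf R$, and
- $A_\tau$ is positive definite on their common kernel, where $\tau$ is the Lagrange multiplier.

By the implicit function theorem, such minimizers persist under small changes of the data.

**THEOREM 3.2.** *Suppose that the Hermitian parts of $F,G_1,G_2$ are diagonal in a common basis of $\mathbf C^n$. Then $F$ has at most $n+1$ nondegenerate local minimizers on the set $G_1=G_2=0$.*

*For every $n\ge1$ this bound is attained by a problem with constraints regular in the sense of [1], bounded sublevel sets, and a unique global minimizer.*

**PROOF.** *The upper bound.* Take any finite collection of nondegenerate minimizers. We may assume that $A_\tau$ is nonsingular at each of them. Indeed, adding $\varepsilon|x-x^0|^2$ to $F$ achieves this at a minimizer $x^0$ without changing its multiplier, and the minimizers can be treated in turn.

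At such a minimizer write $dG_j=\operatorname{Re}g_j$, with $g_j$ complex-linear. We claim that

$$A_\tau\text{ is positive definite on }\ker g\text{ for every nontrivial real combination }g\text{ of }g_1,g_2.\tag{3.1}$$

To see this, complete $g$ to a basis $g,g'$ of the real combinations. Any $u\in\ker g$ can be multiplied by some $e^{i\theta}$ so that $\operatorname{Re}g'(u)=0$. This makes $u$ tangent to the feasible set without changing $A_\tau(u)$.

By (3.1), at most one diagonal entry of $A_\tau$ is negative. There are thus only $n+1$ possible sign patterns. We show that no pattern occurs twice.

Suppose that $x\ne x'$ have multipliers $\tau,\tau'$ and the same pattern. Put $A=A_\tau$, $B=A_{\tau'}$ and $v=x'-x$. For all $y$,

$$S(y,\tau)=F(x)+A(y-x),\qquad S(y,\tau')=F(x')+B(y-x').$$

Nonsingularity gives $\tau\neq\tau'$. Substituting $y=x'$ and $y=x$ gives $A(v)+B(v)=0$, so $A$ and $B$ are not both positive definite. Their diagonal entries $a_l,b_l$ are therefore negative for exactly one index $l=j$.

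The function $S(\cdot,\tau)-S(\cdot,\tau')$ is a nontrivial combination of the constraints. Its differentials at $x$ and $x'$ are $2\operatorname{Re}B(\cdot,v)$ and $2\operatorname{Re}A(\cdot,v)$, respectively. Put

$$\lambda_l=b_l/a_l>0,\qquad w_l=a_l|v_l|^2.$$

By (3.1), $A$ is positive definite on the hyperplane $B(\cdot,v)=0$. It is consequently negative on the $A$-orthogonal complement, which is spanned by $(\lambda_lv_l)_l$. In the same way, $B$ is negative at $(v_l/\lambda_l)_l$. Hence

$$\sum w_l\lambda_l^2<0,\qquad\sum w_l/\lambda_l<0,\qquad\sum w_l(1+\lambda_l)=0.\tag{3.2}$$

Let $\lambda=\lambda_j$ and $\kappa=\lambda(\lambda+2)/(2\lambda+1)>0$. Then

$$\frac{(t-\lambda)^2(t+\kappa)}{t}=t^2+\frac{\kappa\lambda^2}{t}+(\kappa-2\lambda)(1+t).$$

Put $t=\lambda_l$, multiply by $w_l$ and sum over $l$. On the left, the $j$th term vanishes and the other terms are nonnegative. The right-hand side is negative by (3.2). This contradiction proves the bound.

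*Attainment.* We specify a problem through its Lagrangian

$$S(x,\tau)=\ell(\tau)+\sum_{j=1}^n\Big(a_j(\tau)|x_j|^2-2\operatorname{Re}\big(\overline{b_j(\tau)}\,x_j\big)\Big).$$

Here $\ell$ and $a_j$ are real affine functions on $\mathbf R^2$, and the $b_j$ are complex-valued affine functions. Where no $a_j$ vanishes, $S(\cdot,\tau)$ has the critical point $x_j(\tau)=b_j/a_j$, with critical value

$$d(\tau)=\ell-\sum|b_j|^2/a_j .$$

If $\tau$ is a critical point of $d$, then $x(\tau)$ is feasible, because $\partial d/\partial\tau_j=-G_j(x(\tau))$. It is a nondegenerate local minimizer in each of two cases:

(i) all $a_j(\tau)$ are positive and $d''(\tau)$ is negative definite;

(ii) one $a_j(\tau)$ is negative, the others are positive, and $d''(\tau)$ is positive definite.

Indeed, $d''$ is the Schur complement of the $x$-block in the real Hessian of $S$ with respect to $(x,\tau)$. In both cases this Hessian therefore has $2n$ positive and two negative eigenvalues. Since it is nonsingular and its $\tau$-block is zero, $dG_1$ and $dG_2$ are independent. The inertia of such a bordered matrix equals that of $A_\tau$ on the tangent space, plus two positive and two negative squares. So $A_\tau$ is positive definite on the tangent space.

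By induction on $n$, we construct $d$ with a critical point $\tau^0$ of type (i) and distinct critical points $\tau^1,\dots,\tau^n$ of type (ii). We also require that

$$\text{some affine function is larger at }\tau^0\text{ than at each of }\tau^1,\dots,\tau^n.\tag{3.3}$$

For $n=1$, write $\tau=(s,t)$ and take $\ell=t$, $a_1=-t$, $b_1=s+i$. Then $d=t+(s^2+1)/t$, and the points are $\tau^0=(0,-1)$ and $\tau^1=(0,1)$.

For the inductive step, choose affine coordinates $(s,t)$ in which $t$ is the function from (3.3). On a line $t=\mathrm{const}$ slightly below $\tau^0$, the function $d$ has a local maximum $q$ near $\tau^0$. All $a_j(q)$ are positive. By strict concavity near $\tau^0$, the differential of $d$ at $q$ is $\beta\,dt$ with $\beta>0$.

Move the origin to $q$, so that $t<0$ at $\tau^1,\dots,\tau^n$. Subtract a large multiple of $t$ from $s$, so that $s>0$ at these points. Fix $\gamma>0$ such that $s+\gamma t>0$ at these points too.

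Add a variable with $a_{n+1}=-t$ and $b_{n+1}=\varepsilon s+i\delta$. The new critical value is

$$\tilde d=d+\frac{\varepsilon^2s^2+\delta^2}{t}.$$

For all sufficiently small $\varepsilon,\delta>0$, the points $\tau^1,\dots,\tau^n$ move only slightly and remain of type (ii). Fix such an $\varepsilon$ and let $\delta\to0$. Then

$$\frac{\tilde d(\delta s,\delta t)-d(0,0)}{\delta}\ \longrightarrow\ \beta t+\frac{\varepsilon^2s^2+1}{t}$$

in $C^2$ on compact subsets of $\{t\ne0\}$. The limit has a nondegenerate maximum at $(0,-\beta^{-1/2})$ and a nondegenerate minimum at $(0,\beta^{-1/2})$. Thus $\tilde d$ has critical points

$$(0,-\delta\beta^{-1/2})+o(\delta),\qquad(0,\delta\beta^{-1/2})+o(\delta),$$

of types (i) and (ii), respectively. The function $-(s+\gamma t)$ is positive at the first of them and negative at all $n+1$ points of type (ii). This gives (3.3) and completes the induction.

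The minimizers $x(\tau^j)$ are distinct, since each has a unique multiplier. On the feasible set $F=S(\cdot,\tau^0)$, and $A_{\tau^0}$ is positive definite. Hence the sublevel sets are bounded and $x(\tau^0)$ is the only global minimizer. Finally, $(G_1,G_2)$ is a submersion at a feasible point, so it takes all four combinations of signs. This is the regularity condition (1.5) of [1]. ∎

**REMARK 1.** Adding a large multiple of $G_1+G_2$ to $F$ makes all the multipliers positive. The same $n+1$ points are then strict local minimizers under the constraints $G_1\ge0$, $G_2\ge0$.

**REMARK 2.** The diagonality assumption cannot be dropped from the upper bound. Here is a problem in $\mathbf C^2$ with four nondegenerate minimizers. Put

$$f(t)=\sqrt{1-t^2},\qquad q_2=1-0.6t^2,\qquad q_1=f(0.9)+f'(0.9)(t-0.9)-K(t-0.9)^2.$$

Since $q_2(0.9)>f(0.9)$, for large $K$ we have $q_2-q_1=\mu|t-\zeta_0|^2$ with $\mu>0$ and $\operatorname{Im}\zeta_0>0$. Also, $(f-q_1)/(q_2-q_1)$ has nondegenerate local minima at $t=0$ and $t=0.9$.

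For small $\varepsilon>0$ and $e=\sqrt{1-\varepsilon^2}$, consider the constraints

$$|w|^2=1,\qquad\operatorname{Re}\big((\bar w-e)(\zeta+e)\big)=\varepsilon^2 .$$

They say that $\zeta$ lies on the tangent, labelled by $w$, to the ellipse $t\pm i\varepsilon f(t)$. The feasible surface is smooth. It covers the exterior of the ellipse twice and has a fold along the ellipse. On it we minimize

$$\Phi=\frac{\operatorname{Im}\zeta-\varepsilon\hat q_1(\zeta)}{\mu|\zeta-\zeta_0|^2},$$

where $\hat q_1$ is obtained from $q_1$ by replacing $t^2$ with $|\zeta|^2$ and $t$ with $\operatorname{Re}\zeta$.

For $\varepsilon=0$, the function $\Phi$ has a nondegenerate minimum at $\bar\zeta_0$. For small $\varepsilon$ this gives two minimizers, one on each sheet. On the upper arc of the ellipse, $\Phi/\varepsilon\to(f-q_1)/(q_2-q_1)$ locally in $C^2$, and $\partial\Phi/\partial\operatorname{Im}\zeta>0$. This gives two more nondegenerate minimizers, on the fold.

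In the coordinates $x=(1,w)/(\zeta-\zeta_0)$, the function $\Phi$ is a quadratic functional. So are the two constraints after division by $|\zeta-\zeta_0|^2$.

**REMARK 3.** A generic real quadratic problem with two equality constraints in $2n$ variables has at most $4\binom{2n}{2}$ critical points [10]. Since nondegenerate minimizers persist under perturbation, their largest number without the diagonality assumption lies between $n+1$ and $4\binom{2n}{2}$. We have not determined its order of growth.
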